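# FIXED-POINT INVERSION OF INVERTIBLE RECTIFIER NETWORKS OF BOUNDED DEPTH IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for inverting a rectifier network usually rest on a structural condition, such as contractivity or monotonicity, that is much stronger than invertibility. We show that after a small random perturbation of the parameters, invertibility alone is enough. Take a fully-connected rectifier network from $\mathbb R^n$ to $\mathbb R^n$ of arbitrary width and fixed depth, with or without an identity skip connection, and add independent Gaussian or uniform noise of size $\sigma$ to its parameters. The following holds with probability at least $1-\eta$. If the perturbed network is injective and its weight matrices and biases have norm at most $B$, then an explicit fixed-point iteration recovers every input of norm at most $R$ to accuracy $\epsilon$. The number of steps is polynomial in the network size, $B$, $R$, $1/\sigma$ and $1/\eta$, and linear in $\log(2/\epsilon)$. The result extends to stacks of arbitrarily many residual units, for inputs with bounded intermediate features. If the bound may depend on the Lipschitz constant of the inverse, noise on the biases alone suffices.

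*2020 Mathematics Subject Classification.* Primary: 68T07; Secondary: 65H10, 68Q87.

*Key words and phrases.* Invertible neural networks, residual networks, fixed-point algorithms, smoothed analysis, activation patterns.

## 1. Introduction.

An invertible network retains all the information in its input [9], but this does not tell us how to compute the input from the output. Behrmann et al. [3] invert a residual unit by a fixed-point iteration when its branch is a contraction. Wang, An, Liu and Li [18] give an iteration for the unit $x+\max(0,Wx+b)$ under a weaker condition on $W+W^T$. Their work raises a basic question. How far can such conditions be weakened? Can a fixed-point algorithm efficiently invert a network that is only known to be invertible?

The main difficulty appears when there are more hidden neurons than inputs. Only some activation patterns then occur, and invertibility constrains only those. Patterns that do not occur may have singular or orientation-reversing Jacobians, and they may be arbitrarily close to occurring. This can happen even when the network computes an isometry.

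In this paper, we answer the question affirmatively for dimension-preserving networks of bounded depth, in the sense of smoothed analysis [17]. The parameters are chosen arbitrarily and then slightly perturbed. With high probability, the perturbed network is either not invertible or efficiently invertible.

Let the network have $m$ neurons, $L$ hidden layers and layer norms at most $B$. Let $\sigma$ be the noise level and $O(\eta)$ the failure probability, and let the inputs have norm at most $R$. The main contributions are:

i) a margin theorem for arbitrary sets of activation patterns, whose bound does not depend on the number of patterns in the set (Theorem 1);

ii) a fixed-point algorithm that inverts injective residual units in $R^2\sigma^{-4}(mB/\eta)^{O(L)}\log(2R/(\sigma\epsilon))$ steps when the biases and output weights are perturbed, with an extension to stacks of such units (Theorem 7 and Corollary 9);

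iii) a bound of $(mBR/(\sigma\eta))^{O(L^2)}\log(2/\epsilon)$ steps for injective networks without a skip connection when all parameters are perturbed (Theorem 10); and

iv) for arbitrary fixed weights and independently perturbed biases, a bound that also depends polynomially on the Lipschitz constant of the inverse (Theorem 6).

One step costs $O(m^2)$ operations in exact real arithmetic. As in [4], the bounds hold with high probability, and we do not bound the expected running time. We make no claim about a perturbed network that has lost its invertibility.

**Related work:** Beyond [3, 18], convergent inverse algorithms are available for monotone layers [1, 19]. Inverting the unit of [18] is a linear complementarity problem. For P-matrix complementarity problems, Burke and Xu [5] give bounds in terms of a condition number, and Alcantara and Lee [2] prove global convergence of projection methods. The P-matrix property constrains all activation patterns, and wide invertible networks need not have it.

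Lei et al. [11] invert expansive Gaussian networks one layer at a time. That approach does not apply when a wide hidden layer is compressed back to dimension $n$. Injectivity conditions and their verification are studied in [6, 8, 14]. We know of no earlier polynomial bound, worst-case or smoothed, that covers general invertible networks of arbitrary width.

Our algorithm is a projected gradient method of the kind studied in [2], acting on the bidirectional rectifier variables of [18]. Its analysis uses a transversality argument in the spirit of [7]. The idea of moving one random coordinate to avoid a union bound comes from the isolation lemma [12] and the gap estimates of Beier and Vöcking [4]. In our setting a bias enters the constraints of all later layers, and a pattern may require either sign of each constraint.

**Organization.** Section 2 proves the margin theorem and presents the algorithm. Section 3 treats residual units and their stacks. Section 4 treats networks without a skip connection, and Section 5 concludes.

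## 2. Nonsingularity margin of rectifier networks.

We consider maps $F:\mathbb R^n\to\mathbb R^n$ given by

$$h^0=x,\qquad z^\ell=W_\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\max(0,z^\ell)\quad(1\le\ell\le L),$$
$$F(x)=Ax+W_{L+1}h^L.\tag{1}$$

The map is a *residual unit* if $A=I$ and a *plain network* if $A=0$. An output bias plays no role and is omitted. Layer $\ell$ has width $n_\ell$, with $n_0=n$, and $m=n+n_1+\dots+n_L$. We write $z_i(x)$ for the pre-activation of hidden neuron $i$. The matrices $W_\ell$ have at most $m^2$ entries in total.

Norms are Euclidean or spectral unless marked otherwise, and constants in $O(\cdot)$ are absolute. Throughout, $B\ge2$, $R,\kappa\ge1$ and $\sigma,\eta,\epsilon\in(0,1]$. We put

$$\Lambda=B^{L+1},\qquad \tau=\sigma\left(\frac{\eta}{12m^2B}\right)^{L}.\tag{2}$$

Note that $1+B+\dots+B^L<\Lambda$. The network is *$B$-bounded* if $A$ and all $W_\ell$ have norm at most $B$. It is then $2\Lambda$-Lipschitz. It is *$\kappa$-stable* if $\|x-x'\|\le\kappa\|F(x)-F(x')\|$ for all $x,x'$.

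A random vector is *$\sigma$-smoothed* if its coordinates are independent and each has a unimodal density bounded by $1/\sigma$. Examples are an arbitrary vector plus Gaussian noise of standard deviation $\sigma$, and a uniform point of any axis-parallel cube of side $\sigma$.

A *pattern* $s$ assigns $0$ or $1$ to each hidden neuron. More generally, suppose that $d$ assigns a number in $[0,1]$ to each hidden neuron, and let $D_\ell$ be the diagonal matrix of these numbers in layer $\ell$. Define

$$H_0=I,\qquad H_\ell=D_\ell W_\ell H_{\ell-1},\qquad J_d=A+W_{L+1}H_L.\tag{3}$$

Put $g_i(x,s)=(2s_i-1)z_i(x)$. The pattern $s$ is *realised* at $x$ if $g_i(x,s)>0$ for all $i$. In that case $F$ is affine near $x$ with Jacobian $J_s$. The pattern is *$\delta$-realised* at $x$ if $g_i(x,s)>-\delta$ for all $i$. When no point is named, we mean at some point of $\mathbb R^n$.

We call $F$ *coherent* if the determinants $\det J_s$ of the realised patterns are nonzero and have one sign. We use the following standard fact [16, Section 2.3]. An injective continuous piecewise affine map from $\mathbb R^n$ to itself is onto, its inverse is continuous and piecewise affine, and the determinants of its pieces are nonzero and have one sign. In particular, an injective $F$ is coherent.

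**Theorem 1.** *Fix $B$-bounded weights and any set $\mathcal S$ of patterns, and let the biases be $\sigma$-smoothed. The probability that some pattern in $\mathcal S$ is $\tau$-realised, although no pattern in $\mathcal S$ is realised, is at most $\eta$.*

Theorem 1 says that a network which avoids a set of patterns almost always avoids it by a margin, even if the set is exponentially large. For instance, consider

$$F(x)=x-2\max(0,x+c)+2\max(0,c-x),\qquad x\in\mathbb R.\tag{4}$$

For $c>0$ the slopes are $-1,-3,-1$, and the pattern $(0,0)$, whose slope is $+1$, is avoided by the margin $c$. For $c<0$ this pattern is realised and $F$ is not injective. For $c=0$ the map is the isometry $-x$, but there is no margin.

The proof uses the following lemma. All sets to which we apply it are semialgebraic, so no question of measurability arises.

**Lemma 2.** *Let $\theta\in\mathbb R^N$ be $\sigma$-smoothed, let $0<\alpha<\beta\le\sigma$, and let $E\subset\mathbb R^N$ be semialgebraic. Suppose that every $\vartheta\in E$ has a direction $e\in\{\pm e_1,\dots,\pm e_N\}$ such that $\vartheta+te\notin E$ for all $t\in[\alpha,\beta]$. Then $\Pr(\theta\in E)\le6N\alpha/\beta$.*

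**Proof.** Let $E_e$ be the set of points of $E$ for which the direction $e$ works. Condition on all coordinates except the one along $e$. On the resulting line, no two points of $E_e$ are at a distance in $[\alpha,\beta]$. Hence $E_e$ meets every interval of length $\beta$ in a set of diameter at most $\alpha$.

Cut the line into intervals of length $\beta$, with a mode of the density as an endpoint. On the two intervals next to the mode, the density is at most $1/\sigma$. On any other interval, it is at most its average over the neighbouring interval closer to the mode. The suprema of the density over the intervals therefore sum to at most $2/\sigma+1/\beta\le3/\beta$. Thus $\Pr(E_e)\le3\alpha/\beta$, and we sum over the $2N$ directions. □

**Proof of Theorem 1.** For a vector $a$ of tolerances, one for each hidden neuron, let $U(a)$ be the set of biases for which there are $x$ and $s\in\mathcal S$ with

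$$g_i(x,s)>-a_i\quad\text{for all }i.$$

We must bound the probability of $U(\tau\mathbf 1)\setminus U(0)$. Put

$$q=\frac{\eta}{12m^2B},\qquad \beta_\ell=\sigma q^{L-\ell},\qquad \alpha_\ell=\frac{\eta\beta_\ell}{6m}.$$

Start with $a=0$ and visit each hidden neuron once, beginning with layer $L$ and ending with layer $1$. When a neuron $i$ of layer $\ell$ is visited, replace $a$ by the vector $a'$ obtained as follows:

- raise the tolerance of $i$ from $0$ to $\alpha_\ell$;
- lower the tolerance of every neuron in each layer $\ell'>\ell$ by $B^{\ell'-\ell}\beta_\ell$.

Consider one such step, and let $b\in E=U(a')\setminus U(a)$ have the witness $(x,s)$. Add $(2s_i-1)t$ to $b_i$, where $t\in[\alpha_\ell,\beta_\ell]$. Then $g_i(x,s)$ increases by $t$ and becomes positive. The other pre-activations in layers up to $\ell$ do not change. Those in a layer $\ell'>\ell$ change by at most $B^{\ell'-\ell}\beta_\ell$. The same witness therefore places the new bias vector in $U(a)$, and hence outside $E$. Lemma 2, applied to the single coordinate $b_i$, gives

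$$\Pr(E)\le6\alpha_\ell/\beta_\ell=\eta/m.$$

Let $a^*$ be the final tolerance vector. Every point of $U(a^*)\setminus U(0)$ belongs to the set $E$ of some step, so this difference has probability at most $\eta$. In layer $\ell'$, the entries of $a^*$ equal

$$\alpha_{\ell'}-\sum_{\ell<\ell'}n_\ell(Bq)^{\ell'-\ell}\beta_{\ell'}\ \ge\ \alpha_{\ell'}-mBq\,\beta_{\ell'}=\frac{\eta\beta_{\ell'}}{12m}\ \ge\ q\beta_1=\tau,$$

where the sum runs over hidden layers. Hence $U(\tau\mathbf 1)\subset U(a^*)$. □

We say that $F$ has *margin $(\delta,\kappa)$ on a set $X$* if, over all patterns $s$ that are $\delta$-realised at points of $X$, the determinants $\det J_s$ are nonzero and have one sign, and $\|J_s^{-1}\|\le\kappa$. A margin also controls fractional patterns.

**Lemma 3.** *Let $F$ have margin $(\delta,\kappa)$ on $\{x\}$. Suppose that $z_i(x)>-\delta$ whenever $d_i>0$, and $z_i(x)<\delta$ whenever $d_i<1$. Then $J_d$ is nonsingular and $\|J_d^{-1}\|\le\kappa$.*

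**Proof.** The matrix $J_d$ is affine in each $d_i$, with a coefficient of rank at most one. Hence every minor of $J_d$ is affine in each $d_i$. Let $\pi_s$ be the probability of $s$ when its entries are independent with means $d_i$. Then

$$\det J_d=\sum_s\pi_s\det J_s,\qquad \operatorname{adj}J_d=\sum_s\pi_s\operatorname{adj}J_s.$$

Every $s$ with $\pi_s>0$ is $\delta$-realised at $x$, so these determinants have one sign. Thus $\det J_d\ne0$, and $J_d^{-1}$ is the convex combination of the corresponding $J_s^{-1}$ with coefficients $\pi_s\det J_s/\det J_d$. □

**Corollary 4.** *Fix $B$-bounded weights and $\kappa$, and let the biases be $\sigma$-smoothed. With probability at least $1-2\eta$, the following are equivalent:*

*(a) $F$ is $\kappa$-stable;*

*(b) $F$ is coherent and $\|J_s^{-1}\|\le\kappa$ for every realised $s$;*

*(c) $F$ has margin $(\tau,\kappa)$ on $\mathbb R^n$.*

**Proof.** Statement (a) always implies (b). For $\omega=\pm1$, let $\mathcal S_\omega$ consist of the patterns with $\omega\det J_s\le0$ or $\|J_s^{-1}\|>\kappa$. These two sets depend only on the weights. Theorem 1, applied to both, shows that (b) implies (c) outside an event of probability $2\eta$.

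Assume (c). Replace the rectifier on $[-t,t]$ by $(z+t)^2/(4t)$. This gives a $C^1$ map $F_t$ whose values and pre-activations converge uniformly to those of $F$ as $t\to0$. For small $t$, every Jacobian of $F_t$ is a matrix $J_d$ covered by Lemma 3. Hadamard's theorem [13, Theorem 5.3.10] says that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism. So $F_t$ is $\kappa$-stable, and letting $t\to0$ gives (a). □

Taking Gaussian biases, $B$ and $\kappa$ large, and $\eta\to0$, we see that for any weights and almost all biases, $F$ is injective exactly when it is coherent. This qualitative consequence is close to the classical criteria for piecewise affine bijections [10, 16]. The algorithm below needs the quantitative margin.

### 2.1. The proposed inverse algorithm.

Given $y$, we introduce vectors $u$ and $v$ that stand for $\max(0,z)$ and $\max(0,-z)$. The unknown $p=(x,u,v)$ is kept in the set

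$$\mathcal C=\{(x,u,v):\ u\ge0,\ v\ge0,\ u_iv_i=0\text{ for all }i\}.$$

With $u^0=x$ and a weight $\lambda\in(0,1]$, define the residuals

$$r^\ell(p)=u^\ell-v^\ell-W_\ell u^{\ell-1}-b^\ell\quad(1\le\ell\le L),\qquad r^{L+1}(p)=\lambda\,(Ax+W_{L+1}u^L-y).\tag{5}$$

Together they form an affine map $r(p)$ with values in $\mathbb R^m$. Let $T$ be its linear part.

Let $\Pi$ be the following nearest-point map onto $\mathcal C$. It keeps $x$, and it sends $(u_i,v_i)$ to $(\max(0,u_i),0)$ if $u_i\ge v_i$ and to $(0,\max(0,v_i))$ otherwise. The algorithm is:

1) Let $p_0=\big(0,\ \max(0,z(0)),\ \max(0,-z(0))\big)$.

2) For $k=0,1,2,\dots$, compute
$$p_{k+1}=\Pi\big(p_k-\gamma\,T^Tr(p_k)\big),\qquad \gamma=\frac1{10B^2}.\tag{6}$$

The estimate $x_k$ is the first component of $p_k$. Each step multiplies once by every weight matrix and once by its transpose. A small $\lambda$ keeps the hidden equations nearly satisfied, so that the iteration meets only patterns within the margin.

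**Theorem 5.** *Let $F$ be $B$-bounded and injective, and let $Y$ be the closed ball of radius $4\Lambda^2R$ about $F(0)$. Suppose that $F$ has margin $(\delta,\kappa)$ on $F^{-1}(Y)$, where $0<\delta\le1$, and put $\lambda=\delta/(2\Lambda^2R)$. If $y=F(x^*)$ with $\|x^*\|\le R$, then $\|x_k-x^*\|\le\epsilon$ for all*

$$k\ \ge\ \frac{640\,\kappa^2\Lambda^9R^2}{\delta^2}\,\log\frac{2\kappa\Lambda^2R}{\epsilon}.\tag{7}$$

**Proof.** *Descent.* From (5), $\|T\|^2\le(\sqrt2+B)^2+2B^2\le5B^2=1/(2\gamma)$. Write $r_k=r(p_k)$, $\Delta=p_{k+1}-p_k$ and $w=p_k-\gamma T^Tr_k$. Since $p_k\in\mathcal C$, we have $\|p_{k+1}-w\|\le\|p_k-w\|$, that is, $\|\Delta\|^2+2\gamma\langle r_k,T\Delta\rangle\le0$. Therefore

$$\|r_{k+1}\|^2=\|r_k+T\Delta\|^2\le\|r_k\|^2-\frac{\|\Delta\|^2}{2\gamma}.\tag{8}$$

In particular, $\|r_k\|\le\|r_0\|\le2\lambda\Lambda R=\delta/\Lambda$ for all $k$.

*The iterates stay within the margin.* For $p=(x,u,v)\in\mathcal C$ we have $u=\max(0,u-v)$. Induction on $\ell$ in (5) gives

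$$\|u^\ell-v^\ell-z^\ell(x)\|\le(1+B+\dots+B^{\ell-1})\|r(p)\|,\qquad \|F(x)-y\|\le\frac{\Lambda}{\lambda}\|r(p)\|.\tag{9}$$

Hence every iterate satisfies $\|F(x)-y\|\le2\Lambda^2R$, so that $F(x)\in Y$. It also satisfies

$$|u_i-v_i-z_i(x)|<\delta\quad\text{for all }i.\tag{10}$$

*A lower bound on the step.* Write $p_{k+1}=(x,u,v)$ and $\nu=w-p_{k+1}=(0,\nu^u,\nu^v)$. Choose $d$ as follows.

- If $u_i>0$, then $\nu^u_i=0$, and we take $d_i=1$.
- If $v_i>0$, then $\nu^v_i=0$, and we take $d_i=0$.
- If $u_i=v_i=0$, then $\nu^u_i,\nu^v_i\le0$, and we take $d_i\in[0,1]$ with $d_i\nu^u_i=(1-d_i)\nu^v_i$.

By (10) and Lemma 3, $\|J_d^{-1}\|\le\kappa$. Let $D=\operatorname{diag}(d)$ and $Q(\xi,\zeta)=(\xi,D\zeta,(D-I)\zeta)$. Then $\|Q\|\le1$ and $Q^T\nu=0$. Since $\nu=-\Delta-\gamma T^Tr_k$, we obtain

$$\gamma\,\|(TQ)^Tr_k\|\le\|\Delta\|.\tag{11}$$

The matrix $TQ$ is square. If $TQ(\xi,\zeta)=f$, elimination of $\zeta$ layer by layer gives

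$$J_d\,\xi=\lambda^{-1}f^{L+1}-\sum_{\ell=1}^LW_{L+1}D_L\cdots W_{\ell+1}D_\ell\,f^\ell,\qquad \|\zeta^\ell\|\le B^\ell(\|\xi\|+\|f\|).$$

Thus $\|\xi\|\le\kappa\Lambda\|f\|/\lambda$ and $\|(\xi,\zeta)\|\le\Lambda(\|\xi\|+\|f\|)\le2\kappa\Lambda^2\|f\|/\lambda$. So the smallest singular value of $TQ$ is at least $\lambda/(2\kappa\Lambda^2)$. Combining this with (8), (11) and $B^2\le\Lambda$, we find

$$\|r_{k+1}\|^2\le\Big(1-\frac{\lambda^2}{80\kappa^2\Lambda^5}\Big)\|r_k\|^2.$$

By (9),

$$\|F(x_k)-y\|\le2\Lambda^2R\,\exp\Big(-\frac{k\lambda^2}{160\kappa^2\Lambda^5}\Big).\tag{12}$$

*The error in the input.* Near almost every $x$, all the signs of the $z_i$ are constant. The Jacobian of $F$ there is $J_s$, where $s_i=1$ exactly when $z_i(x)>0$, and this pattern is $\delta$-realised at $x$. Hence the piecewise affine map $F^{-1}$ has derivative of norm at most $\kappa$ almost everywhere in $Y$. It is therefore $\kappa$-Lipschitz on $Y$, and (12) gives (7). □

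Corollary 4 and Theorem 5 yield our first inversion result.

**Theorem 6.** *Fix any $B$-bounded weights, including $A$, and fix $\kappa$. Let the biases be $\sigma$-smoothed. The following holds with probability at least $1-2\eta$. If $F$ is $\kappa$-stable, then iteration (6) with $\lambda=\tau/(2\Lambda^2R)$ recovers every input of norm at most $R$ to accuracy $\epsilon$ within*

$$(\kappa R/\sigma)^2\,(mB/\eta)^{O(L)}\,\log(2\kappa R/\epsilon)$$

*steps.*

The weights in Theorem 6 may be sparse, shared or convolutional, provided that each neuron has an independently perturbed bias.

Inputs can also be recovered exactly, here and in Theorems 7 and 10. Fix $x^*$ independently of the noise. With probability at least $1-\eta$, every $|z_i(x^*)|$ exceeds $\sigma\eta/(2m)$. For $\epsilon=\sigma\eta/(2m\Lambda)$, the points $x_k$ and $x^*$ then realise the same pattern $s$. One linear solve gives $x^*=x_k-J_s^{-1}(F(x_k)-y)$.

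## 3. Inversion of residual units.

For residual units, noise in the output layer removes the stability assumption of Theorem 6.

**Theorem 7.** *Let $A=I$, let $W_1,\dots,W_L$ be arbitrary, and let the entries of $W_{L+1}$ together with the biases be $\sigma$-smoothed. The following holds with probability at least $1-3\eta$. If $F$ is $B$-bounded and injective, then it is $\kappa$-stable with*

$$\kappa=1+\frac{12Bm^3}{\sigma\eta},$$

*and iteration (6) with $\lambda=\tau/(2\Lambda^2R)$ recovers every input of norm at most $R$ to accuracy $\epsilon$ within*

$$R^2\sigma^{-4}\,(mB/\eta)^{O(L)}\,\log\frac{2R}{\sigma\epsilon}$$

*steps. The exceptional event does not depend on $R$, $\epsilon$ or the input.*

By conditioning, the theorem also holds when the hidden weights receive independent noise. If the perturbed unit is $B$-bounded and injective with probability $\pi>0$, the failure probability conditional on this event is at most $3\eta/\pi$.

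The next lemma holds for every fixed $A$. Here and in Section 4 we put

$$\alpha=\frac{\sigma\eta}{12m^2},\qquad \mu=\frac m\alpha.\tag{13}$$

**Lemma 8.** *Fix $A$ and all hidden weights and biases, and let $W_{L+1}$ be $\sigma$-smoothed. With probability at least $1-\eta$, if $F$ is coherent then $\|H_LJ_s^{-1}\|\le\mu$ for every realised pattern $s$, where $H_L$ is formed from $s$ as in (3).*

**Proof.** Neither the realised patterns nor their matrices $H_L$ depend on $W_{L+1}$. Adding $t$ to the entry $(i,j)$ of $W_{L+1}$ multiplies a nonzero $\det J_s$ by

$$1+t\,(H_LJ_s^{-1})_{ji}.\tag{14}$$

For $\omega=\pm1$, let $E_\omega$ be the set of $W_{L+1}$ for which $\omega\det J_s>0$ for all realised $s$, while $H_LJ_s^{-1}$ has an entry of modulus at least $1/\alpha$ for some realised $s$. Moving the corresponding weight in the appropriate direction by any amount at least $\alpha$ makes (14) nonpositive, and so leaves $E_\omega$.

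Lemma 2 with $\beta=\sigma$ gives $\Pr(E_\omega)\le6m^2\alpha/\sigma=\eta/2$. For a coherent network outside $E_1\cup E_{-1}$, all these entries have modulus less than $1/\alpha$. The norm is then at most $m/\alpha$. □

**Proof of Theorem 7.** Exclude the exceptional event of Lemma 8. Conditionally on any $B$-bounded weights, also exclude that of Corollary 4 for $\kappa=1+B\mu$. The total probability excluded is at most $3\eta$.

If $F$ is injective, it is coherent. For each realised $s$, the identity $J_s=I+W_{L+1}H_L$ gives

$$J_s^{-1}=I-W_{L+1}H_LJ_s^{-1},$$

so $\|J_s^{-1}\|\le1+B\mu=\kappa$. By Corollary 4, $F$ is $\kappa$-stable and has margin $(\tau,\kappa)$ on $\mathbb R^n$. Theorem 5 with $\delta=\tau$ completes the proof. □

### 3.1. Deep residual networks.

Only the depth of a single branch enters the exponent. The number of units may be arbitrary.

**Corollary 9.** *Let $\Phi=F_P\circ\dots\circ F_1$, where each $F_j$ is a residual unit with at most $m$ neurons and at most $L$ hidden layers, perturbed as in Theorem 7. The following holds with probability at least $1-3\eta$. Suppose that $\Phi$ is injective and every unit is $B$-bounded. Then every input $x^{(0)}$ for which $x^{(0)}$ and the features $x^{(j)}=F_j(x^{(j-1)})$ have norm at most $R$ can be recovered from $\Phi(x^{(0)})$ to accuracy $\epsilon$ with*

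$$R^2\sigma^{-4}\,(PmB/\eta)^{O(L)}\,\log\frac{2R}{\sigma\epsilon}$$

*steps of (6) in total.*

**Proof.** If $\Phi$ is injective, then $F_1$ is injective and hence onto. It follows that $F_P\circ\dots\circ F_2$ is injective, and by induction every unit is bijective. Apply Theorem 7 to each unit with $\eta/P$ in place of $\eta$. All units are then $\kappa$-stable with $\kappa=1+12PBm^3/(\sigma\eta)$.

Put $\epsilon_j=\epsilon(2\kappa)^{-j}$, and suppose that $\hat x^{(j)}$ is within $\epsilon_j$ of $x^{(j)}$. Then $F_j^{-1}(\hat x^{(j)})$ is within $\epsilon_{j-1}/2$ of $x^{(j-1)}$ and has norm at most $R+1$. Computing it to accuracy $\epsilon_{j-1}/2$ gives $\hat x^{(j-1)}$. We start from $\hat x^{(P)}=\Phi(x^{(0)})$ and add the $P$ step counts. □

### 3.2. Comparison to [3] and [18].

The unit of [18] has $L=1$, $W_2=I$ and a square nonsingular matrix $W_1=W$. Every pattern is realised, and the numbers $\det J_s$ are the principal minors of $I+W$. The unit is invertible exactly when these are all positive [15], that is, when $I+W$ is a P-matrix. The condition of [18], in its strict form $W+W^T\succ-2I$, and the contractive condition $\|W\|<1$ of [3] are special cases. For this unit every $\delta$ gives a margin, and Theorem 5 applies without noise, in agreement with [2].

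With more hidden neurons than inputs the situation changes. For $c>0$, the unit (4) is invertible and stays so under all sufficiently small changes of its parameters. Yet its branch is not contractive, the unit is not a monotone operator, and its patterns have determinants of both signs. Theorem 1 is what allows us to treat units whose invertibility depends on which patterns occur.

## 4. Inversion of plain networks.

Without a skip connection, Lemma 8 no longer bounds $J_s^{-1}$, because the hidden layers may themselves be nearly singular. Noise in the hidden weights deals with this.

**Theorem 10.** *Let $A=0$, let all entries of $W_1,\dots,W_{L+1}$ together with the biases be $\sigma$-smoothed, and fix $R$. The following holds with probability at least $1-5\eta$. If $F$ is injective and $B$-bounded, and $\|b^\ell\|\le B$ for all $\ell$, then iteration (6) with $\lambda=\tau/(4\Lambda^2R)$ recovers every input of norm at most $R$ to accuracy $\epsilon$ within*

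$$\Big(\frac{mBR}{\sigma\eta}\Big)^{O(L^2)}\log\frac2\epsilon$$

*steps.*

Moving a hidden weight changes both the Jacobians and the set of realised patterns, and the second effect grows with $\|x\|$. We therefore first confine the relevant inputs to a ball. The margin from Theorem 1 then absorbs the change in the pre-activations.

**Proof.** Call a parameter vector *admissible* if it satisfies the norm bounds of the theorem.

*Step 1: no hidden layer collapses.* Fix $\ell\le L$ and condition on the earlier layers. Let $\Omega$ be the set of vectors

$$\frac{(h^{\ell-1}(x),1)}{\|(h^{\ell-1}(x),1)\|_\infty},\qquad x\in\mathbb R^n,$$

and let $w_i$ be the $i$th row of $[W_\ell\ \ b^\ell]$. For $0\le j\le n_\ell$, let $U_j$ be the event that some $f\in\Omega$ satisfies

$$w_if<\alpha\quad(i\le j),\qquad w_if<0\quad(i>j).$$

On $U_0$, the layer vanishes on an open set, so $F$ is not injective.

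Take a point of $U_j\setminus U_{j-1}$ with witness $f$. Some coordinate of $f$ is $\pm1$. Moving the corresponding entry of $w_j$ by $t\ge\alpha$ in the appropriate direction lowers $w_jf$ by $t$, and so enters $U_{j-1}$. The row has at most $m$ entries, so Lemma 2 gives $\Pr(U_j\setminus U_{j-1})\le6m\alpha/\sigma$.

Sum over $j$ and $\ell$. Outside an event of probability $\eta/2$, an injective $F$ avoids $U_{n_\ell}$ in every layer. This implies $\|h^\ell(x)\|_\infty\ge\alpha\|h^{\ell-1}(x)\|_\infty$ for all $x$ and $\ell$, and hence

$$\|x\|\le\sqrt m\,\alpha^{-L}\|h^L(x)\|\le\mu^L\|h^L(x)\|.\tag{15}$$

*Step 2: the set $F^{-1}(Y)$ is bounded.* Almost surely no $z_i$ vanishes at a rational point. Then no $z_i$ vanishes on an open set, and almost every $x$ realises a pattern. For injective $F$, the map $h^L\circ F^{-1}$ is thus piecewise affine with Jacobians $H_LJ_s^{-1}$, where $s$ is realised. By Lemma 8, it is $\mu$-Lipschitz outside an event of probability $\eta$.

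For admissible parameters, $\|h^L(0)\|\le\Lambda$. Let $Y$ be the ball of Theorem 5. By (15), every $x\in F^{-1}(Y)$ satisfies

$$\|x\|\le\mu^L(\Lambda+4\mu\Lambda^2R)\le R_1:=5\mu^{L+1}\Lambda^2R.\tag{16}$$

*Step 3: a factorisation of the inverse Jacobian.* For a pattern $s$ with $J_s$ nonsingular, put

$$G_{L+1}=I,\qquad G_\ell=G_{\ell+1}W_{\ell+1}D_\ell\quad(1\le\ell\le L),$$
$$X_\ell=H_{\ell-1}J_s^{-1}G_\ell\quad(1\le\ell\le L+1).$$

Since $A=0$, we have $J_s=G_\ell W_\ell H_{\ell-1}$. Adding $t$ to the entry $(i,j)$ of $W_\ell$ therefore multiplies $\det J_s$ by

$$1+t\,(X_\ell)_{ji}.\tag{17}$$

Since $D_\ell^2=D_\ell$, we also have $G_\ell H_\ell=J_s$ for $1\le\ell\le L$. The product of the $X_\ell$ thus telescopes:

$$X_1X_2\cdots X_{L+1}=J_s^{-1}.\tag{18}$$

*Step 4: a margin on the ball of radius $R_1$.* For $\omega=\pm1$, let $Z_\omega$ be the set of all parameter vectors for which some pattern with $\omega\det J_s\le0$ is $\tau$-realised. Apply Theorem 1 conditionally on the weights, once for each sign. Outside an event of probability $2\eta$, an admissible injective network whose determinants have sign $\omega$ does not belong to $Z_\omega$.

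Put

$$\beta_*=\frac{\tau}{2\Lambda^2R_1},\qquad \alpha_*=\frac{\eta\beta_*}{12m^2}.$$

Let $E_\omega$ consist of the admissible parameter vectors outside $Z_\omega$ for which some pattern $s$ has both of the following properties:

- $s$ is $(\tau/2)$-realised at a point $x$ with $\|x\|\le R_1$;
- some entry $(X_\ell)_{ji}$ formed from $s$ has modulus at least $1/\alpha_*$.

The matrices $X_\ell$ are defined here, because the first property gives $\omega\det J_s>0$ outside $Z_\omega$.

At a point of $E_\omega$, move $(W_\ell)_{ij}$ by an amount in $[\alpha_*,\beta_*]$, in the direction that makes (17) nonpositive. If $\ell=L+1$, no pre-activation changes. If $\ell\le L$, admissibility gives $\|h^{\ell-1}(x)\|\le\Lambda R_1$, so every pre-activation at $x$ changes by at most $\Lambda^2R_1\beta_*=\tau/2$. In both cases $s$ remains $\tau$-realised, and now $\omega\det J_s\le0$. The new parameter vector lies in $Z_\omega$, and hence outside $E_\omega$.

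Lemma 2, applied to the weights, gives $\Pr(E_\omega)\le6m^2\alpha_*/\beta_*=\eta/2$.

The events excluded so far have total probability at most $\eta/2+\eta+2\eta+\eta<5\eta$. Outside them, (18) shows that an admissible injective $F$ has margin $(\tau/2,\kappa)$ on the ball of radius $R_1$, where

$$\kappa=(m/\alpha_*)^{L+1}=\Big(\frac{mBR}{\sigma\eta}\Big)^{O(L^2)}.$$

By (16), this ball contains $F^{-1}(Y)$. Theorem 5 with $\delta=\tau/2$ completes the proof. □

## 5. Conclusion.

For dimension-preserving rectifier networks of bounded depth, with polynomially bounded parameters and inputs, invertibility and efficient invertibility coincide with high probability after a perturbation of inverse-polynomial size. A single fixed-point iteration covers residual units, stacks of residual units with bounded features, and plain networks, at any width. It needs no contractivity, monotonicity or P-matrix condition. The reason is that a perturbed network which avoids the harmful activation patterns almost always avoids them by an inverse-polynomial margin.

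The exponents have not been optimised, and we report no experiments. The proofs do not cover biases shared across the pixels of a convolutional layer, or networks whose output dimension exceeds the input dimension. Whether the exponent of $m$ must grow with the depth remains open.
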